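# Stochastic Shortest Path Problems Under Weak Conditions: The Optimal Cost Over All Policies

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study finite-state stochastic shortest path problems with costs of both signs, under the weak conditions of Bertsekas and Yu. Their main theorem shows that value iteration finds the optimal cost over proper policies. The optimal cost $J^*$ over all policies may be smaller and may violate Bellman's equation, and they left its computation open. Under the same conditions, we extend their theorem to $J^*$. We characterize $J^*$ through a Bellman equation on state distributions, give a form of value iteration that converges to it, and show that eventually periodic policies are nearly optimal. For finite control sets and rational data, we give a terminating algorithm that computes $J^*$ to any prescribed accuracy, together with a policy attaining that accuracy. The algorithm rests on a computable bound on the number of stages needed to approximate any distribution reachable by a deterministic Markov policy.

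## 1. INTRODUCTION

A stochastic shortest path (SSP) problem is an undiscounted Markov decision process (MDP) on $X=\{t,1,\ldots,n\}$, where $t$ is absorbing and cost-free. Using a control $u\in U(x)$ at state $x$ costs $g(x,u)\in\Re$ and leads to $y$ with probability $p_{xy}(u)$.

The classical theory [BeT91] assumes that failure to terminate is infinitely expensive. Bertsekas and Yu [BeY16] assume instead that the optimal cost $J^*$ is finite. They show that Bellman's equation and value iteration (VI) then determine $\hat J$, the optimal cost over terminating policies. For the case $\hat J\ne J^*$, they pose the problem of computing $J^*$ and a corresponding policy.

We obtain two results on this problem.

1. Under exactly the conditions of [BeY16], we extend the fixed point and VI theorem of that paper to an arbitrary terminal cost (Prop. 2.1). Terminal costs above $\hat J$ give back the original statements. The zero terminal cost gives $J^*$, and in particular
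$$J^*(x)=\lim_{k\to\infty}\ \min_\pi\ \max_{k\le N\le 2k}J_{\pi,N}(x),\tag{1.1}$$
where $J_{\pi,N}$ is the expected $N$-stage cost of $\pi$.

2. For finite control sets and rational data, we give an algorithm that, for any $x$ and $\epsilon>0$, terminates with an interval of length at most $\epsilon$ containing $J^*(x)$, and with a policy that is $\epsilon$-optimal at $x$ (Prop. 3.1). No sign, ergodicity, or aperiodicity assumption is needed.

These are proved in Sections 2 and 3, respectively. The second requires most of the work, because (1.1) does not say when to stop.

### 1.1. Notation and Terminology

A *decision rule* $\mu$ selects a control $\mu(x)\in U(x)$ at each state. It has transition matrix $P_\mu$ and cost vector $g_\mu$. As in [BeY16], a *policy* is a sequence $\pi=\{\mu_0,\mu_1,\ldots\}$ of decision rules, so policies are deterministic and Markov. A stationary policy is *proper* if it reaches $t$ with probability one from every state.

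Cost functions are column vectors that vanish at $t$. Distributions are row vectors, $\Delta$ is the set of distributions on $X$, and $e_x$ is the unit mass at $x$. We write $\|\cdot\|$ for the $\ell_1$ norm of a row vector, and for the largest $\ell_1$ norm of a row of a matrix. For a finite sequence $w$ of decision rules, $P_w$ is the product of their transition matrices.

Let $T_\mu J=g_\mu+P_\mu J$ and $TJ=\inf_\mu T_\mu J$. For a real-valued terminal cost $h$, define
$$J^h_{\pi,N}=T_{\mu_0}\cdots T_{\mu_{N-1}}h,\qquad V_\pi(\nu)=\limsup_{N\to\infty}\nu J^h_{\pi,N},\qquad V^*(\nu)=\inf_\pi V_\pi(\nu),\qquad \nu\in\Delta.$$
For $h=0$, $V_\pi(e_x)$ and $V^*(e_x)$ are the costs $J_\pi(x)$ and $J^*(x)$ of [BeY16]. Finally, $\hat J(x)$ is the infimum of $J_\mu(x)$ over proper $\mu$.

### 1.2. Background and Motivation

We use the following assumptions.

**Weak SSP Conditions:**

(a) Each $U(x)$ is a compact metric space, on which $p_{xy}(\cdot)$ is continuous and $g(x,\cdot)$ is lower semicontinuous.

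(b) Some policy is proper.

(c) $J^*$ is real-valued.

Under these conditions, Prop. 2.2 of [BeY16] shows that $\hat J$ is the only real-valued fixed point of $T$ in $\{J\mid J\ge\hat J\}$, and that $T^kJ\to\hat J$ for every real-valued $J\ge \hat J$. The following variant of their Example 2.2 shows why $J^*$ needs a different treatment.

**Example 1.1**

State 1 leads to 2 or 4 with equal probability. State 2 leads to 3 at cost $-1$, and 3 leads to 2 at cost $1$. At state 4 we may stay or go to 5, and 5 leads to 2. The unspecified costs are zero. In addition, we may terminate from any state at cost 2.

Here $\hat J(1)=1$ and $J^*(2)=J^*(4)=0$. Starting from state 1, the accumulated cost is $-1$ at state 3 and nonnegative elsewhere. No path is at state 3 at two consecutive times, so $J^*(1)\ge-1/2$. Equality is attained by waiting exactly once at state 4, which puts the two branches in opposite phases. Thus $J^*(1)\ne(TJ^*)(1)=0$. Every stationary policy has nonnegative cost at state 1, and VI started from zero oscillates.

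Later work on SSP problems has concentrated on restricted policy classes or restricted costs. Guillot and Stauffer [GuS20] and Baier et al. [BBD18] optimize over terminating policies in finite problems, in polynomial time. Bertsekas treats regular policies in abstract models [Ber17], and infinite state spaces with nonnegative costs [Ber18]. Yu [Yu15] studies VI under a convergence condition on total costs, which Example 1.1 violates. The fixed points of mappings such as $T$ are described by Akian and Gaubert [AkG03], but $J^*$ need not be among them. To our knowledge, no algorithm for $J^*$ under the weak SSP conditions has been given.

We view the MDP as a deterministic system on $\Delta$, as in [AGV18]. Our iteration nests a minimization and a maximization, as Brihaye et al. [BGH15] do for total-payoff games on finite graphs. The closest result to our periodicity statement is that of Chatterjee, Saona, and Ziliotto [CSZ22], for average-reward MDP with unobserved state.

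For MDP with unobserved state, even approximating the value is undecidable [MHC03]. Positive results require additional structure, such as ergodicity [CLS24], or, for the value 1 problem, the absence of "leaks" [FGK15]. From [FGK15] we take the idea of a leak and the use of Simon's factorization theorem. We do not exclude leaks. We show that, because controls are chosen separately at each state, a leak can be used to steer the distribution.

## 2. COMPACT CONTROL SETS - VALUE ITERATION ON DISTRIBUTIONS

Fix $h$. For bounded $V:\Delta\to\Re$, let
$$(\mathbf TV)(\nu)=\inf_\mu\big[\nu g_\mu+V(\nu P_\mu)\big],$$
and define
$$W_0(\nu)=\nu h,\qquad W_{m+1}=\max\{W_0,\mathbf TW_m\},\qquad W=\sup_m W_m .$$
By induction,
$$(\mathbf T^kW_m)(\nu)=\inf_\pi\max_{k\le N\le k+m}\nu J^h_{\pi,N}.\tag{2.1}$$

Since $\hat J=T\hat J$, the *reduced cost*
$$r(x,u)=g(x,u)+\sum_y p_{xy}(u)\hat J(y)-\hat J(x)$$
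is nonnegative. Controls with $r(x,u)=0$ are called *conserving*. They form a nonempty compact set at each state. Put $f=h-\hat J$, and let $\nu_k$ be the distribution at time $k$ under $\pi$, starting from $\nu$. Then
$$\nu J^h_{\pi,N}=\nu\hat J+\sum_{k<N}\nu_kr_{\mu_k}+\nu_Nf.\tag{2.2}$$

**Proposition 2.1:** Let the weak SSP conditions hold, and let $h$ be any terminal cost. Then:

(a) $V^*$ and $W$ are bounded, and $W_m\uparrow W$ uniformly. Moreover, $V^*$ is the unique fixed point of $\mathbf T$ within $\{V\mid V^*\le V\le W\}$.

(b) We have $\mathbf T^kV\to V^*$ pointwise for every $V$ in this set. Also, $\mathbf T^kW_m\to V^*$ pointwise as $k,m\to\infty$ in any manner. In particular, (1.1) holds.

(c) For every $\nu$ and $\epsilon>0$, there is an eventually periodic policy $\pi$, with conserving periodic part, such that $V_\pi(\nu)\le V^*(\nu)+\epsilon$.

To compare with [BeY16], let $h\ge\hat J$. Then $V^*(\nu)\ge\nu\hat J$, and equality holds because there are proper policies whose cost vectors converge to $\hat J$ ([BeY16], Prop. 2.6). Thus $V^*\le W_0\le W$. Since $(\mathbf T^kW_0)(\nu)=\nu T^kh$, part (b) specializes to $T^kh\to\hat J$, which also gives uniqueness of the fixed point of $T$ above $\hat J$.

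For part (c) we need a lemma. Its proof is in the spirit of Blackwell's decomposition of nonhomogeneous chains [Bla45], and of the support argument in [CSZ22].

**Lemma 2.1:** Let $\mathcal P$ be a compact set of stochastic matrices, and let $\Omega\subset\Delta$ be nonempty and compact. Assume that for each $\sigma\in\Omega$ there is $Q\in\mathcal P$ with $\sigma Q\in\Omega$. Then for every $\epsilon>0$, some periodic sequence from $\mathcal P$ generates, from some point of $\Omega$, a trajectory that stays within $\epsilon$ of $\Omega$.

**Proof:** Consider trajectories $\sigma_{k+1}=\sigma_kQ_k$ in $\Omega$, with $Q_k\in\mathcal P$, equipped with disjoint nonempty sets $S^1_k,\ldots,S^s_k$ such that $Q_k$ takes $S_k^i$ into $S^i_{k+1}$ with probability one. These exist for $s=1$. Choose one with $s$ maximal. By compactness, the shifts of such an object by times tending to infinity have a termwise convergent subsequence. Its limit, which we call a shift limit, is an object of the same kind.

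The mass outside $\cup_iS^i_k$ is nonincreasing in $k$, so it is constant in a shift limit. If the constant were positive, the outside states of positive mass would form an additional sequence of sets, contrary to maximality. We may therefore assume that this mass is zero.

Next fix $x,y\in S^i_k$, and let $z_l=(e_x-e_y)Q_k\cdots Q_{l-1}$. We claim that $\|z_l\|\downarrow0$. Otherwise, in a joint shift limit, the vectors $z_l$ have constant positive norm and zero sum. Their positive and negative parts are then nonzero and never cancel. Their supports provide two sequences of sets in place of the $i$th one, again contrary to maximality.

Take infinitely many times at which the sets $S^i_k$ are the same and the distributions are within $\epsilon/2$ of one another. Fix one such time $k$. For a sufficiently late such time $l$, the matrix $A=Q_k\cdots Q_{l-1}$ contracts by a factor $1/2$ every zero-sum vector supported on one $S^i_k$. The vector $\sigma_kA-\sigma_k$ is supported on these sets and has zero sum on each. Hence
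$$\|\sigma_kA^j-\sigma_k\|\le(1+\tfrac12+\cdots)\|\sigma_l-\sigma_k\|\le\epsilon,\qquad j\ge0.$$
Repeating $Q_k,\ldots,Q_{l-1}$ from $\sigma_k$ thus keeps the trajectory within $\epsilon$ of $\{\sigma_k,\ldots,\sigma_l\}$. **Q.E.D.**

**Proof of Prop. 2.1:** (a), (b) By (2.2), $\nu J^h_{\pi,N}$ is lower semicontinuous in $(\nu,\pi)$, and the set of policies is compact in the product topology. So each $W_m$ is lower semicontinuous, and the infimum in (2.1) is attained. Intersecting nested compact level sets gives
$$W(\nu)=\min_\pi\sup_{N\ge0}\nu J^h_{\pi,N}.$$
Equation (2.2) and the existence of conserving controls show that $V^*(\nu)$, $W_m(\nu)$, and $W(\nu)$ are within $\|f\|_\infty$ of $\nu\hat J$.

We show that $W$ is upper semicontinuous. Fix $\nu$ and a policy $\pi$ attaining $W(\nu)$. The total reduced cost $Z$ along a path is then integrable. Let $v_k(x)\in[0,\infty]$ be the expected reduced cost from state $x$ at time $k$ onward. For $B>0$, obtain $\pi'$ from $\pi$ by using a conserving control wherever $v_k(x)>B$. The functions $\psi_k=\min\{v_k,B\}$ satisfy
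$$\psi_k\ge r_{\mu'_k}+P_{\mu'_k}\psi_{k+1},$$
so the expected reduced cost of $\pi'$ is at most $B$ from every state and time.

Let $A_B$ be the event that, under $\pi$ and from $\nu$, we have $v_k(x_k)>B$ for some $k$. Let $q_B$ be its probability. Then $Bq_B\le E[Z1_{A_B}]$. As $B\to\infty$, this gives first $q_B\to0$ and then $Bq_B\to0$. The two policies agree until $A_B$ occurs, so (2.2) yields
$$W(\nu')\le W(\nu)+(B+2\|f\|_\infty)q_B+(\|\hat J\|_\infty+B+\|f\|_\infty)\|\nu'-\nu\|.$$
Letting $\nu'\to\nu$ and then $B\to\infty$ proves upper semicontinuity. The functions $W-W_m$ are therefore upper semicontinuous and decrease to zero on the compact set $\Delta$. By Dini's theorem the convergence is uniform.

Separating the first stage of a policy gives $V^*=\mathbf TV^*$, as for the deterministic problems in Section 2.3 of [BeY16]. Also,
$$(\mathbf T^kW)(\nu)=\inf_\pi\sup_{N\ge k}\nu J^h_{\pi,N}\ \downarrow\ V^*(\nu).$$
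The remaining assertions follow from the monotonicity of $\mathbf T$ and the bound $|\mathbf T^kW-\mathbf T^kW_m|\le\sup_\Delta(W-W_m)$.

(c) Take any $\pi$ with $V_\pi(\nu)<\infty$, and let $\Omega$ be the set of limit points of $\{\nu_k\}$. By (2.2),
$$V_\pi(\nu)=\nu\hat J+\sum_{k\ge0}\nu_kr_{\mu_k}+\max_{\sigma\in\Omega}\sigma f.$$
For $\sigma\in\Omega$, take a subsequence along which $(\nu_k,\mu_k)\to(\sigma,\mu)$. Then $\sigma P_\mu\in\Omega$. Since $\nu_kr_{\mu_k}\to0$, the rule $\mu$ is conserving on the support of $\sigma$, and we may make it conserving elsewhere. So Lemma 2.1 applies to the matrices of the conserving rules.

Follow $\pi$ until the distribution is within $\epsilon$ of the starting point given by the lemma, and then use the periodic sequence. The distribution thereafter stays within $2\epsilon$ of $\Omega$, and no more reduced cost is incurred. The resulting cost is at most $V_\pi(\nu)+2\epsilon\|f\|_\infty$. Since $\pi$ and $\epsilon$ are arbitrary, the result follows. **Q.E.D.**

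## 3. FINITE CONTROL SETS - A TERMINATING ALGORITHM

In this section the control sets are finite, and the problem data and tolerances are rational.

**Proposition 3.1:** There is an algorithm with the following property. Given a problem satisfying the weak SSP conditions, and rational $h$, $\nu$, and $\epsilon>0$, it terminates with a rational number $a$ and an eventually periodic policy $\pi$ such that
$$a\le V^*(\nu)\le V_\pi(\nu)\le a+\epsilon.$$
In particular, it computes $J^*(x)$ within $\epsilon$, together with a policy that is $\epsilon$-optimal at $x$.

The key is the following result, which does not involve costs.

**Proposition 3.2: (Horizon Bound)** Given any finite MDP and $\epsilon>0$, one can compute an integer $N$ with the following property. For every distribution $\nu$ and every finite sequence $w$ of decision rules, there is a sequence $w'$ of at most $N$ decision rules with $\|\nu P_w-\nu P_{w'}\|\le\epsilon$.

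The existence of such an $N$ follows from compactness. The content of the proposition is that $N$ can be computed from the data. Note that $w'$ may depend on $\nu$.

### 3.1. Upper and Lower Bounds

**Proof of Prop. 3.1, assuming Prop. 3.2:** We find $\hat J$, $r$, and $f$ by enumerating the proper policies.

*Upper bounds.* Enumerate the eventually periodic policies with conserving periodic part. If $A$ is the transition matrix of one period, the powers of $A^{|X|!}$ converge to a rational matrix, which is computable by linear algebra. So (2.2) gives $V_\pi(\nu)$ exactly. By Prop. 2.1(c), the least cost among the first $m$ policies tends to $V^*(\nu)$.

*Lower bounds.* Let $\ell_m=\inf_{k\ge0}(\mathbf T^kW_m)(\nu)$. Since $W_m\uparrow W$ uniformly and $\inf_k\mathbf T^kW=V^*$, we have $\ell_m\uparrow V^*(\nu)$. We show that $\ell_m$ can be computed to any accuracy.

Let $R(w)$ be the expected reduced cost of a finite sequence $w$ from $\nu$, and let $F_m(\sigma)=W_m(\sigma)-\sigma\hat J$. Then
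$$\ell_m=\nu\hat J+\inf_w\big[R(w)+F_m(\nu P_w)\big].\tag{3.1}$$
By (2.1), $F_m$ is an explicit piecewise linear function, so it has a computable Lipschitz constant. Comparison with the empty sequence shows that only $w$ with $R(w)\le2\|f\|_\infty$ matter.

Take $b\in(0,1/2)$ with $b^2r\le1$. Form an auxiliary MDP in which, at $(x,u)$, the process is sent to a new absorbing state with probability $b^2r(x,u)$, and otherwise moves as before. The probability $\kappa(w)$ of reaching this state satisfies $\kappa(w)\le b^2R(w)$. Apply Prop. 3.2 to the auxiliary MDP with accuracy $b^4$. We obtain a computable $N$ and, for each $w$, a sequence $w'$ of length at most $N$ with
$$\kappa(w')\le b^2\big(R(w)+b^2\big),\qquad \|\nu P_w-\nu P_{w'}\|\le b^4+2\kappa(w)+2\kappa(w').$$

Let $\kappa_k(x)$ be the probability of reaching the new state during the rest of $w'$, from $x$ at time $k$. Obtain $w''$ from $w'$ by using a conserving control wherever $\kappa_k(x)>b$. With $\psi_k=\min\{\kappa_k,b\}$, we have
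$$\psi_k\ge b^2(1-b)\,r_{\mu''_k}+P_{\mu''_k}\psi_{k+1}.$$
At a modified pair $(x,k)$ this is immediate. At any other pair it follows from $\kappa_k=b^2r+(1-b^2r)P\kappa_{k+1}$ and $\psi_{k+1}\le b$. Consequently,
$$R(w'')\le\frac{R(w)+b^2}{1-b}.$$
The original process meets a modified pair with probability at most $\kappa(w')+\kappa(w')/b$. Thus
$$R(w'')\le R(w)+O(b),\qquad \|\nu P_{w''}-\nu P_w\|=O(b),$$
with computable constants. Restricting (3.1) to sequences of length at most $N$ therefore causes an error of at most a computable multiple of $b$.

We can now compute rational numbers $a_m\in[\ell_m-1/m,\ell_m]$. The algorithm stops at the first $m$ for which one of the first $m$ policies has cost at most $a_m+\epsilon$. It terminates because both bounds tend to $V^*(\nu)$. **Q.E.D.**

### 3.2. End Components and Leaks

The rest of the section proves Prop. 3.2, for an arbitrary finite state set $X$. The obstacle is that a long sequence can move substantial probability through many tiny transfers. We treat first the transfers within an end component, and then the remaining ones.

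From now on, *bounded* means bounded by a number computable from the MDP and the stated tolerances, independently of $w$ and $\nu$. The constants in $O(\cdot)$ are computable from the MDP alone.

An *end component* is a nonempty set of states, with nonempty subsets of controls under which it is closed and strongly connected. The maximal end components are disjoint and computable [deA97]. Let $X_0$ be the union of their state sets. A control at $x$ is *internal* if it belongs to a maximal end component, and *external* otherwise.

There is a computable $c\in(0,1]$ with the following property. After an external control at $x$, the probability of ever being in the component of $x$ again (or at $x$, if $x\notin X_0$) is at most $1-c$. Indeed, the maximal probability is attained by one of finitely many stationary policies. If it were 1, the states and controls used on the way back would yield an end component containing the external control. It follows that
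$$E[\text{number of external controls used}]\le\Phi:=|X|/c\tag{3.2}$$
under every policy.

The cyclic classes of the maximal end components are called *cells*. An internal step takes each cell into the next cell of its component, which we call its *shift*. Compute a common multiple $L$ of the periods such that any two states of a cell are joined by an internal path of exactly $L$ steps. A *letter* is a sequence of $L$ decision rules, a *word* is a finite sequence of letters, and a *factor* is a contiguous subword. It suffices to prove Prop. 3.2 for words, since a remainder of fewer than $L$ rules can be kept.

A sequence of rules is *internal* if it uses only internal controls on $X_0$. We write $\bar w$ for the internal word obtained from $w$ by replacing each external control on $X_0$ with a fixed internal control at that state. An internal word $v$ maps each cell $C$ into itself, with transition matrix denoted $P^C_v$. Distinct cells have distinct shifts. Hence internal sequences of equal length can be *spliced*: we may follow a different one from each cell.

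The *pattern* of an internal word is the set of positive entries of its transition matrix on $X_0$. Patterns form a finite semigroup under Boolean multiplication. We use the following theorem of Simon [Sim90].

**Factorization Theorem:** Fix a homomorphism from the nonempty words to a finite semigroup $S$. Give letters height 0. Say that a word has height at most $j+1$ if it is a concatenation of words of height at most $j$, which either number at most two or all have the same idempotent image. Then every nonempty word has height at most $9|S|$.

We apply it to the map that sends $w$ to the pattern of $\bar w$.

Let $A$ be a stochastic matrix on a cell, with idempotent pattern. Its recurrent classes depend only on the pattern, and all entries within such a class are positive. Let $\tau(A)$ be the larger of two quantities: the largest mass that a row puts on transient states, and half the largest distance between two rows of one recurrent class. For $A,A',Q$ with the same idempotent pattern,
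$$\tau(AA')\le\tau(A)\tau(A'),\qquad|\tau(A)-\tau(A')|\le\|A-A'\|,\tag{3.3}$$
$$\|AQA'-AA'\|\le2\tau(A)+2\tau(A').\tag{3.4}$$
The first inequality holds because both quantities defining $\tau$ are submultiplicative. To obtain (3.4), split each row of $A$ into its transient and recurrent parts.

If $\|A^2-A\|\le\delta$, then (3.3) gives $\tau(A)(1-\tau(A))\le\delta$, so
$$\tau(A)\le2\delta\qquad\text{or}\qquad\tau(A)\ge1-2\delta.\tag{3.5}$$
For $\delta\le1/10$, a nonempty internal word $v$ is a *$\delta$-leak in $C$* if its pattern is idempotent and $A=P_v^C$ satisfies
$$\|A^2-A\|\le\delta,\qquad\tau(A)>1/2.$$
An internal word is *$\delta$-leaky in $C$* if it has such a factor.

**Lemma 3.1:**

(a) There is a computable $K(\delta)$ such that $\tau(P_v^C)\le2\delta$ whenever $v$ is a concatenation of at least $K(\delta)$ nonempty internal words with a common idempotent pattern, and $v$ is not $\delta$-leaky in $C$.

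(b) Given $\epsilon$ and $\delta$, for every internal word $v$ there is an internal word $v'$ of bounded length and the same pattern, such that $\|P_v^C-P_{v'}^C\|\le\epsilon$ for every cell $C$ in which $v$ is not $\delta$-leaky.

**Proof:** (a) Partition the stochastic matrices on $C$ into boundedly many sets of diameter at most $\delta/2$. Color each pair of factor boundaries by the set containing the matrix of the word between them. For a computable number of factors, Ramsey's theorem gives a monochromatic triangle. Its matrices $A$, $A'$, and $AA'$ lie in one set, so $\|A^2-A\|\le\delta$. Since there is no leak, (3.5) gives $\tau(A)\le2\delta$. Now use (3.3).

(b) Use induction on the height. Errors add under concatenation, so only a concatenation with a common idempotent pattern needs attention. Decreasing $\delta$ strengthens the assertion, so assume $\delta\le\epsilon/16$. If there are more than $2K(\delta)$ factors, keep only the first and last $K(\delta)$. By (a) and (3.4), the error is at most $8\delta\le\epsilon/2$. Shorten each remaining factor by the induction hypothesis, with accuracy $\epsilon/(4K(\delta))$. **Q.E.D.**

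### 3.3. Steering the Distribution with a Leak

We next show that the outcome of a leaky word can be reproduced in a bounded number of stages, from any distribution on the cell. We begin with a lemma on matrices. Let $\mathbf 1$ denote a column of ones.

**Lemma 3.2:** Let $\mathcal H$ be a closed semigroup of $s\times s$ stochastic matrices that contains the identity $I$ as a nonisolated point. Draw an arc $i\to j$, $i\ne j$, if some $M\in\mathcal H$ agrees with $I$ outside row $i$ and has $M_{ij}>0$. If this graph is strongly connected, then $\mathbf 1m\in\mathcal H$ for every probability vector $m$.

**Proof:** A *retraction* onto a nonempty index set $Y$ is a matrix in $\mathcal H$ whose rows are all supported on $Y$, and whose rows indexed by $Y$ agree with $I$. To construct one, choose for each $j\notin Y$ the first arc of a shortest path to $Y$. Multiply the corresponding matrices in order of decreasing distance from $Y$, and take the limit of the powers of this product. Premultiplying by the matrices along a path gives the following fact.

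$(*)$ If a path from $j\notin Y$ first meets $Y$ at $i$, then some retraction $Q$ onto $Y$ has $Q_{ji}>0$.

Let $\mathcal O$ be the set of probability vectors $m$ with $\mathbf 1m\notin\mathcal H$, and suppose that it is nonempty. It is relatively open, and
$$m'M\in\mathcal O,\quad M\in\mathcal H\qquad\Longrightarrow\qquad m'\in\mathcal O.\tag{3.6}$$
Call $m\in\mathcal O$ *minimal* if its support has the least possible size. This size is at least two, because the retraction onto $\{i\}$ is $\mathbf 1e_i$.

Choose $M_k\in\mathcal H$ with $\theta_k=\|M_k-I\|$ positive and tending to zero, and with $(M_k-I)/\theta_k\to G$. Then $G$ is a nonzero Markov generator. Fix $a\ne b$ with $G_{ab}>0$.

*Claim: If a minimal $m$ has support $Y\ni a$, then row $b$ of every retraction onto $Y$ is $e_a$.*

Otherwise, some retraction $Q$ has $Q_{bi}>0$ with $i\in Y\setminus\{a\}$. The $Y\times Y$ block $G'$ of $GQ$ is then a generator with $G'_{ai}>0$. The corresponding block of $M_kQ$ is stochastic and equals $I+\theta_kG'+o(\theta_k)$. Taking powers and limits shows that, for each $\lambda\ge0$, $e^{\lambda G'}$ is the $Y\times Y$ block of a member of $\mathcal H$.

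Perturb $m$ within $\mathcal O$, keeping its support, so that $mG'\ne0$. The vectors $m_\lambda=me^{-\lambda G'}$ have sum 1. If they remained positive for all $\lambda\ge0$, then
$$mG'=m_\lambda e^{\lambda G'}G'\to0,$$
since $e^{\lambda G'}G'\to0$ for every finite generator. So some $m_\lambda$ is a probability vector with smaller support. It belongs to $\mathcal O$ by (3.6), a contradiction. This proves the claim.

Now let $m$ be minimal with support $Y$, let $j\notin Y$, and let $q$ be row $j$ of a retraction $Q$ onto $Y$. Form
$$m'=m+\lambda(e_j-q),$$
with $\lambda$ as large as nonnegativity permits. Since $m'Q=m$, the vector $m'$ is minimal: $j$ enters the support and exactly one index leaves. We call this a *pivot* on $j$.

After a pivot if necessary, assume $a\in Y$. By the claim and $(*)$, we have $b\notin Y$, and every path from $b$ to $Y$ first meets $Y$ at $a$. A pivot on $b$ transfers the mass $m_a$ to $b$, and gives the support $Y'=(Y\setminus\{a\})\cup\{b\}$.

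A shortest path from $a$ to $Y\setminus\{a\}$ must avoid $b$. By $(*)$, some retraction onto $Y'$ therefore has row $a$ equal to a vector $q$ with $q_b<1$. Pivot on $a$ using $q$. By the claim, the index that leaves must be $b$. Hence $q_b>0$, and we obtain a minimal vector with support $Y$ and mass $m_a/q_b$ at $a$. Repeating these two pivots with the same $q$ makes this mass exceed 1, which is impossible. **Q.E.D.**

**Lemma 3.3:** Given $\theta\in(0,1)$, one can compute $\delta\in(0,\theta/40]$ and $N$ such that the following hold whenever an internal word $v$ is $\delta$-leaky in a cell $C$.

(a) For every distribution $\sigma$ on $C$, there is an internal word $z$ of at most $N$ letters such that every row of $P_z^C$ is within $\theta$ of $\sigma P_v^C$.

(b) For $0\le l<L$ and every $x$ in the $l$th shift of $C$, there is an internal sequence, consisting of at most $N$ letters and $l$ further rules, that takes each state of $C$ to $x$ with probability in $(0,\theta)$.

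Both conclusions, apart from the length bounds, persist when an arbitrary internal word is put in front of the sequence obtained.

**Proof:** We first analyze limits of leaks, and then make the result effective.

*Limits of leaks.* Let $\mathcal S$ be the closure of the set of matrices $P^C_v$ of internal words. Let $v_k$ be $\delta_k$-leaks in $C$, with $\delta_k\to0$, a common pattern, and matrices $A_k\to E$. Then $E^2=E$. Write $E=\Gamma Z$, where the rows of $Z$ are the invariant distributions of the $s$ recurrent classes of $E$, and $\Gamma$ contains the absorption probabilities. Since $Z\Gamma=I$ and $E\in\mathcal S$, the set
$$\mathcal H=\{ZA\Gamma\mid A\in\mathcal S\}$$
is a compact semigroup containing $I$. We verify the other hypotheses of Lemma 3.2.

Let $s_0$ be the number of recurrent classes of the common pattern on $C$. They are closed under $E$, so $s\ge s_0$. If $s=s_0$, then $E$ has equal rows within each of them and puts no mass outside their union. This would force $\tau(A_k)\to0$. Thus $s>s_0\ge1$.

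The matrix $\lim_jA_k^j$ has rank $s_0$, so $ZA_k^j\Gamma\ne I$ for some $j\ge1$. For the least such $j$,
$$0<\|ZA_k^j\Gamma-I\|\le\max\{\delta_k,\|A_k-E\|\}.$$
Hence $I$ is not isolated.

Pass to a subsequence on which the words $v_kv_k$ begin with the same two-letter word $a$, and the matrices of their remainders converge. Then $E=P_a^CF$ with $F\in\mathcal S$. Let $S_i(l)$, $0\le l\le2L$, be the support at time $l$ under $a$, starting from row $i$ of $Z$. Since $ZP_a^CF\Gamma=I$, these supports are disjoint for each $l$.

For any $i,i'$, there is an internal path of $2L$ steps from $S_i(0)$ to $S_{i'}(2L)$. Consider two successive visits of this path to the supports, say to $S_j(l)$ and $S_{j'}(l')$ with $j\ne j'$. Modify $a$ only at the state-time pairs of the path at times $l,\ldots,l'-1$, using the controls of the path. For the resulting word $a'$, the matrix $ZP^C_{a'}F\Gamma$ agrees with $I$ outside row $j$ and has a positive $(j,j')$ entry. So the graph is strongly connected.

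Lemma 3.2 now gives $\mathbf 1m\in\mathcal H$ for every probability vector $m$. Multiplying by $\Gamma$ and $Z$, we obtain
$$\mathbf 1mZ\in\mathcal S.\tag{3.7}$$
In particular, $\mathbf 1\sigma E\in\mathcal S$ for every $\sigma$.

We also obtain the sequences in (b), so far without a length bound. Take an internal path of $L+l$ steps from $S_1(0)$ to $x$. Suppose its last visit to the supports is to $S_j(\cdot)$, and modify $a$ along the path from that visit onward. At time $L+l$, state $x$ then has positive probability from row $j$ of $Z$, and zero probability from the other rows. Precede these rules by a word that approximates (3.7) closely enough, with $m_j=\theta/2$.

*Computation.* For a given $\delta$, let $N_\delta$ be the length bound of Lemma 3.1(b) with $\epsilon=\delta$. Fix a finite rational $\theta/8$-net of distributions on each cell. For every $4\delta$-leak $y$ in a cell $C$ with at most $N_\delta+1$ letters, search for the following:

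- for each $\sigma$ in the net, an internal word whose rows on $C$ are within $\theta/4$ of $\sigma P_y^C$;
- the sequences required in (b) for $C$.

There are finitely many requirements, and each candidate can be checked. All requirements can be met when $\delta$ is small enough. Otherwise a sequence of violating leaks would have a subsequence to which the preceding limit argument applies, a contradiction. Run the searches for $\delta=\theta/40,\theta/80,\ldots$ in parallel until one succeeds.

For this $\delta$, let $v$ be $\delta$-leaky in $C$. Write $v=v_0av_1v_2$, where now $a$ is a letter and $av_1$ is a $\delta$-leak starting as late as possible. Neither $v_1$ nor $v_2$ is $\delta$-leaky in $C$. Shorten them to $v_1'$ and $v_2'$ with accuracy $\delta$. By (3.3) and (3.5), $av_1'$ is a $4\delta$-leak covered by the search, which proves (b).

For (a), take the word found for this leak and a net point near $\sigma P_{v_0}^C$, and append $v_2'$. The error is at most $\theta/4+\theta/8+2\delta\le\theta$. **Q.E.D.**

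### 3.4. Concentrating the External Controls

We now arrange for external controls to occur almost entirely in a bounded number of letters. We start with a simpler system on at most $|X|$ nodes.

A *move* $(i,q,\beta)$, where $q$ is a probability vector with $q_i=0$ and $\beta\in[0,1]$, replaces $m$ by
$$m+\beta m_i(q-e_i).$$
Its *size* is $\beta m_i$. Each move is multiplication by a stochastic matrix.

**Lemma 3.4:** Let the probability vectors $m^0,\ldots,m^D$ be generated by moves $(i_d,q_d,\alpha_d)$ of sizes $y_d>0$, with $\sum_dy_d\le\Phi$. Let some indices $d$, of total size $\xi$, be declared forbidden, and let $\rho\in(0,1)$. Then $m^0$ can be taken to within $O(\sqrt\rho+\xi)$ of $m^D$ by at most $N_\rho$ moves $(i_d,q_d,\beta_d)$, where $N_\rho$ is computable. No forbidden index is used, and $\beta_d=1$ unless $m^{d-1}_{i_d}\ge\rho$.

**Proof:** Put $\beta_d=\alpha_d$ for forbidden $d$. For other $d$, put $\beta_d=\max\{\alpha_d,\rho\}$ if $m^{d-1}_{i_d}\ge\rho$, and call the move *partial*. Otherwise put $\beta_d=1$, and call the move *full*. Execute the moves in order, independently with probabilities $\alpha_d/\beta_d$. The random final vector $\tilde m$ has mean $m^D$, and the expected mass moved at step $d$ is $y_d$.

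To bound the variance, consider two particles that start independently with law $m^0$, and move independently given the executed moves. Their unconditional joint transition law differs from that of two independent copies only when both are at $i_d$. In that case the total variation distance is $2\alpha_d(\beta_d-\alpha_d)$. Two independent copies are both at $i_d$ with probability $(m^{d-1}_{i_d})^2$. The final joint laws therefore differ in total variation by at most
$$2\sum_dy_d\,m^{d-1}_{i_d}(\beta_d-\alpha_d)\le2\rho\Phi.$$
Since $E[\tilde m_j^2]$ is the probability that both particles end at $j$, each component of $\tilde m$ has variance at most $2\rho\Phi$.

The expected number of executed partial moves is at most $\Phi/\rho^2$. By Markov's inequality, some outcome has all four of the following properties:

- $\|\tilde m-m^D\|\le5|X|\sqrt{2\rho\Phi}$;
- there are at most $5\Phi/\rho^2$ partial moves;
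- the total size of all moves is at most $5\Phi$;
- the total size of the forbidden moves is at most $5\xi$.

Fix such an outcome, and define
$$\lambda_0=1,\qquad M_j=5\Phi(\rho^{-2}+\lambda_j^{-1}),\qquad\lambda_{j+1}=\frac{\rho}{|X|(M_j+1)}.$$
For some $j\le5\Phi/\rho$, the full moves with size in $(\lambda_{j+1},\lambda_j]$ have total size at most $\rho$. Keep the partial moves and the full moves of size greater than $\lambda_j$. There are at most $M_j$ of these, leaving at most $M_j+1$ gaps.

If a particle moves within a gap, its first move there is either forbidden or the first full move at its node in that gap. The probabilities of moving within the gaps thus sum to at most
$$5\xi+\rho+(M_j+1)|X|\lambda_{j+1}=5\xi+2\rho.$$
Deleting the gaps, from last to first, changes the final vector by at most twice this amount. **Q.E.D.**

Given an initial distribution and a word, the *flow* of a factor is the expected number of external controls used during it. By (3.2), the flows of disjoint factors sum to at most $\Phi$.

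We will *mark* some letters of a word. A path is *good* if it uses no external control, or uses at least one in a marked letter. Otherwise it is *bad*. Let $P^\circ_w(x,y)$ be the probability, starting from $x$, of following a good path that ends at $y$. A marked word $w'$ *$\epsilon$-replaces $w$ at $\nu$* if
$$\|(\nu P_w-\nu P^\circ_{w'})^+\|\le\epsilon.$$
In that case $\|\nu P_w-\nu P_{w'}\|\le2\epsilon$, and bad paths have probability at most $\epsilon$. Conversely, $w'$ replaces $w$ with error at most the sum of this distance and this probability.

Replacement errors add under concatenation, when each factor is replaced at its original input distribution. This follows from $P^\circ_{w'w''}\ge P^\circ_{w'}P^\circ_{w''}$. In the next two lemmas we bound only the number of marks, not the length of the word.

**Lemma 3.5:** Given $\epsilon$, one can compute $\eta>0$ with the following property. Let $w$ be a concatenation of nonempty factors whose internal versions have a common idempotent pattern. For an initial distribution $\nu$, let $\xi$ be the total flow of those factors whose flow exceeds $\eta$. Then some word with boundedly many marks $(\epsilon+O(\xi))$-replaces $w$ at $\nu$.

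**Proof:** We obtain the error $O(\sqrt\rho+\xi)$ for any $\rho\in(0,1)$, which suffices. Take $N_\rho\ge1$ from Lemma 3.4, and put $\theta=\rho^2/N_\rho$. Take $\delta$ and $N$ from Lemma 3.3, and put
$$K=\max\{K(\delta),N\},\qquad\eta=\theta/(4K).$$
If there are fewer than $K$ factors, the total flow is at most $\theta+\xi$, and we may use $w$ without marks. Otherwise group the factors into *blocks* of between $K$ and $2K$ factors.

Call a block *heavy* if its flow exceeds $\theta$. At least half the flow of a heavy block comes from factors with flow greater than $\eta$. So the heavy blocks have total flow at most $2\xi$, and every block has flow at most $\theta+2\xi$.

Call a block *leaky in $C$* if its internal version is $\delta$-leaky in $C$. For each cell that has a leaky block, cut $w$ after the last one. This gives at most $|X|+1$ segments. For a segment $B_1\cdots B_s$, call a cell *free* if $B_s$ or a later block is leaky in it, and *rigid* otherwise. No block of the segment is leaky in a rigid cell.

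Let $\sigma$ and $\sigma'$ be the original distributions at the start and end of the segment. It is enough to prove the following.

*Claim: Let $\tilde\sigma$ be obtained from $\sigma$ by redistributing mass within each free cell. Then some word with boundedly many marks, started from $\tilde\sigma$, has two properties. Its bad paths have probability $O(\sqrt\rho+\xi)$. Its final distribution is within $O(\sqrt\rho+\xi)$ of one obtained from $\sigma'$ by redistributing mass within each cell that has a leaky block after $B_s$.*

Indeed, these last cells are free in the next segment, and there are none after the final segment. The number of segments is at most $|X|+1$, so concatenation proves the lemma. We prove the claim in three steps.

*Step 1: Describing the segment by moves.* The *nodes* are the free cells, and the recurrent classes of the common pattern within the rigid cells. Continue the segment by infinitely many copies of $\bar B_1$. In this continuation, every state is absorbed into the nodes with probability one.

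For each node $i$ and time $k$, define a *tube* $S_i(k)$. For a free cell, it is the current shift of that cell. For a recurrent class, it is the set reachable from the class, from the start of the current block, under the internal version of that block. The tubes are disjoint at each time and equal the nodes at block boundaries. A path can leave a tube only by an external control.

A *departure* is a pair $d=(x,k)$, in one of $B_2,\ldots,B_s$, such that $x$ lies in a tube $S_{i_d}(k)$ and $w$ uses an external control there. Let $p_d$ be the law of the first tube visited after time $k$, starting from $d$. Then $p_d(i_d)\le1-c$. Let $q_d$ be $p_d$ conditioned on not being $i_d$, and put
$$y_d=P(x_k=x)\big(1-p_d(i_d)\big).$$

Let $m(k)$ be the law of the first tube visited at or after time $k$ by the original process. The Markov property gives
$$m(k+1)-m(k)=\sum_{d\text{ at time }k}y_d(q_d-e_{i_d}),\qquad m_i(k)\ge P\big(x_k\in S_i(k)\big).$$
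Listing the departures with $y_d>0$ in time order, with ties broken arbitrarily, thus gives moves $m^0,\ldots,m^D$ as in Lemma 3.4.

By Lemma 3.1(a), the probability of being outside the nodes at the end of a block is at most $2\delta$ plus the flow of that block. Hence $m^0$ and $m^D$ are within $O(\theta+\xi)$ of the original node masses at the ends of $B_1$ and $B_s$, respectively.

Forbid the departures in $B_2$. For $j\ge3$, forbid those in $B_j$ if one of $B_{j-2},B_{j-1},B_j$ is heavy. A block that is not heavy has less flow than any heavy block, so the forbidden moves have total size $O(\theta+\xi)$. Lemma 3.4 supplies at most $N_\rho$ moves that take $m^0$ to within $O(\sqrt\rho+\xi)$ of $m^D$.

*Step 2: Implementing the moves.* Let $d=(x,k)$ be a departure in $B_j$ that is not forbidden, and put $i=i_d$. We construct an internal sequence $v_d$, of length congruent to $k$ modulo $L$, with these properties:

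(i) It takes every node $i'$ into $S_{i'}(k)$.

(ii) It takes every state of node $i$ to $x$ with probability at least $\beta_0>0$, where $1/\beta_0$ is bounded.

(iii) These probabilities are $O(\theta/\rho)$ if $m_i^{d-1}\ge\rho$.

Let $v$ consist of $\bar B_{j-1}$ followed by the part of $\bar B_j$ before time $k$. It satisfies (i) and has at least $N$ complete letters. If $i$ is a free cell, splice into $v$ the sequence of Lemma 3.3(b), padded in front to the same length.

If $i$ is a recurrent class, the numbers $P_v(z,x)$, for $z$ in the class, are positive. By Lemma 3.1(a) they differ by at most $2\delta$. None of $B_{j-2},B_{j-1},B_j$ is heavy, so the class has original mass at least $m_i^{d-1}-O(\theta)$ at the start of $B_{j-1}$. Comparing the original process with its internal version gives
$$\theta\ \ge\ P(x_k=x)\ \ge\ \big(m_i^{d-1}-O(\theta)\big)\min_zP_v(z,x)-2\theta.$$
Thus $v$ satisfies (iii). Apply Lemma 3.1(b), with accuracy $\theta$, separately to $\bar B_{j-1}$ and to the complete letters of $v$ that follow it. This preserves (i), (iii), and the positivity of the probabilities.

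In both cases (ii) holds. Indeed, a positive probability produced in boundedly many steps is at least a bounded power of the least positive transition probability, and padding in front preserves the lower bound.

Now form a word $G_d$ from three parts:

1. the sequence $v_d$;
2. the rest of the segment from time $k$, with the control at every departure other than $d$ replaced by that of $\bar w$;
3. a large number of copies of $\bar B_1$.

Mark the letter containing $d$. A path that starts in a node and misses $d$ uses no external control, and ends in the same node. A path from the nodes that meets $d$ must start in node $i$, and is good. Its final node has law $p_d$, up to a probability of ending outside the nodes that tends to zero as the third part is lengthened.

Apart from this truncation error, $G_d$ therefore performs a move $(i,q_d,\beta)$ on the node masses. The fraction $\beta$ may depend on the distribution within node $i$. It is always at least $c\beta_0$, and it is $O(\theta/\rho)$ if $m_i^{d-1}\ge\rho$.

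Successive moves with the same $i$ and $q_d$ combine into one such move. To implement $(i,q_d,\beta_d)$, use the least number of copies of $G_d$ for which the combined fraction is at least $\beta_d-\theta$. This number is at most $\lceil\log(1/\theta)/(c\beta_0)\rceil$. The error is $O(\theta/\rho)$, because either $\beta_d=1$ or (iii) bounds the overshoot.

All the moves from Step 1 are thus implemented with boundedly many marks, and with total error $O(N_\rho\theta/\rho)=O(\rho)$. Choose the third parts long enough that the truncation errors sum to at most $\theta$. Paths that are outside the nodes between two of these words are discarded and counted as error.

*Step 3: Restoring the distribution within the nodes.* Define a *closing word* by modifying $\bar B_s$ as follows. In each cell $C$ in which $B_s$ is leaky, splice in the word of Lemma 3.3(a), padded in front. Apply that lemma to $\bar B_s$ and to the original conditional distribution on $C$ at the start of $B_s$ (chosen arbitrarily if $C$ has zero mass).

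If $s=1$, the closing word alone proves the claim, since $B_1$ has flow $O(\theta+\xi)$.

If $s\ge2$, use $\bar B_1$, then the words of Step 2, and then the closing word. Starting from $\tilde\sigma$, the word $\bar B_1$ produces node masses within $O(\theta+\xi)$ of $m^0$. The paths that use an external control in it, or end outside the nodes, have probability $O(\theta+\xi)$. After Step 2, the node masses are within $O(\sqrt\rho+\xi)$ of those of $\sigma'$, and the closing word preserves them.

Except with probability $O(\theta+\xi)$, the original process starts $B_s$ in a node and follows $\bar B_s$. On each recurrent class of a rigid cell, the rows of $P_{\bar B_s}$ agree within $4\delta$, so the two processes have the same final distribution there up to the stated error. In the cells where $B_s$ is leaky, the same holds by Lemma 3.3(a). Every other free cell has a later leaky block, so only its mass matters. Finally, all paths not discarded are good. This proves the claim. **Q.E.D.**

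**Lemma 3.6:** Given $\epsilon$, every word can be $\epsilon$-replaced, at every $\nu$, by a word with boundedly many marks.

**Proof:** Use induction on the height. A single letter is simply marked, and a concatenation of two factors is handled by adding errors. Consider a concatenation of factors whose internal versions have a common idempotent pattern.

Put $\eta_0=1$. Given $\eta_j$, let $\epsilon_j=\epsilon/(2\Phi/\eta_j+1)$, and choose $\eta_{j+1}\in(0,\eta_j)$ no larger than the threshold of Lemma 3.5 for accuracy $\epsilon_j$. For some $j\le\Phi/\epsilon$, the factors with flow in $(\eta_{j+1},\eta_j]$ have total flow at most $\epsilon$.

At most $\Phi/\eta_j$ factors have flow greater than $\eta_j$. Replace each by the induction hypothesis, with accuracy $\epsilon_j$. Replace each remaining stretch by Lemma 3.5, also with accuracy $\epsilon_j$. The numbers $\xi$ for these stretches sum to at most $\epsilon$. So the total error is $O(\epsilon)$, and the number of marks is bounded. Rescaling $\epsilon$ completes the induction. **Q.E.D.**

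### 3.5. Proof of the Horizon Bound

**Proof of Prop. 3.2:** We construct a word of bounded length with error $O(\epsilon)$, where $\epsilon<1$. Start with the given word and no marks, and proceed in rounds.

Suppose the current word has at most $M$ marks. Keep its marked letters, and replace each of its at most $M+1$ unmarked stretches by Lemma 3.6, with accuracy $\gamma$. The distribution at every boundary between these pieces changes by at most $2(M+1)\gamma$. We can therefore compute $\gamma$, from $M$, $\Phi$, and $\epsilon$, so that:

- the final distribution changes by at most $\epsilon^2$;
- the total flow of the old marked letters decreases by at most $\epsilon/2$;
- the probability that the path is bad in some new stretch is at most $\epsilon$.

If the newly marked letters have total flow greater than $\epsilon$, perform another round. In that case the total flow of all marked letters has increased by at least $\epsilon/2$. By (3.2), there are at most $2\Phi/\epsilon+1$ rounds.

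At the end, the number of marks is at most a computable number, again denoted $M$, and the final distribution has changed by $O(\epsilon)$. A path that uses an external control in an unmarked letter is either bad in a new stretch, or uses an external control in a newly marked letter. Such paths have probability at most $2\epsilon$.

Replace each maximal nonempty unmarked stretch $v$ by $\bar v$. This changes the final distribution by at most $4\epsilon$. Discard the paths that are outside $X_0$ at the start of one of these stretches. Their probability is at most $2\epsilon$. Each stretch now acts on a subprobability distribution on $X_0$.

Take $\delta$ and $N$ from Lemma 3.3 with $\theta=\epsilon/(M+1)$. Keep each stretch that has at most $N$ letters. In a longer stretch, keep the first $N$ letters and shorten the rest by Lemma 3.1(b), with accuracy $\theta$. Then, in each cell where the stretch was $\delta$-leaky, splice in the word of Lemma 3.3(a) for that stretch and its conditional input distribution, padded in front.

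Every stretch now has bounded length, and its output on its original input changes by at most $\theta$. These errors sum to at most $\epsilon$. The paths discarded under the new word thus have probability at most $3\epsilon$. Restoring them gives a word of bounded length whose final distribution is within $O(\epsilon)$ of $\nu P_w$. **Q.E.D.**

## 4. CONCLUDING REMARKS

The weak SSP conditions suffice for a fixed point characterization of $J^*$, for a convergent form of VI, and for near-optimality of eventually periodic policies. With finite control sets they also suffice for computing $J^*$, and a policy, to any prescribed accuracy. This answers the algorithmic question of [BeY16] in its approximate form. Proposition 2.1 also covers randomized Markov policies, since randomization preserves the weak SSP conditions ([BeY16], Section 2.3).

The algorithm does not determine $J^*(x)$ exactly or decide whether it is attained, and the policy it returns depends on the initial state. It establishes computability and is not intended for practical use. In particular, Lemma 3.3 uses a search whose termination follows from compactness, so we obtain no explicit running time bound. The complexity of approximating $J^*$ remains open.
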